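\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Robust Generalization from One Label Has a One-Page Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhai} proved that, in a high-dimensional Gaussian mixture, the top principal component of unlabeled data becomes an adversarially robust classifier once its sign is set by a single labeled point. Their proof imports an eigenvector concentration theorem for spiked covariance matrices. We give a one-page proof that imports nothing beyond one-dimensional Gaussian integrals. We work with the data matrix rather than its covariance, so the triangle inequality locates the principal component. We then bound the noise by multiplying it by one independent Gaussian vector and computing an expectation in both orders. No perturbation theorem, covering argument or matrix concentration inequality is used. The classifier, the hypotheses and the order of the failure probability are those of the original theorem. The same proof shows that $O(\sqrt d)$ unlabeled points are enough in dimension $d$.
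\end{abstract}

\section{Introduction}

A classifier can be accurate and still fail under small adversarial changes to its input. \citet{schmidt} gave a statistical explanation in a mixture of two Gaussians in $\R^d$. In their model one labeled point yields high standard accuracy, while robustness to $\ell_\infty$ perturbations of constant size requires $\Omega(\sqrt d/\log d)$ labeled points.

The main theorem of \citet[Theorem 4]{zhai} says that unlabeled data removes this gap. Their classifier takes its direction from the top principal component of $\Omega(d)$ unlabeled points and its sign from one labeled point. The hard part of the analysis is to show that the principal component is close to the class mean. For this they cite Corollary 8.7 of \citet{wainwright}, which rests on an eigenvector perturbation theorem and on operator-norm concentration for sample covariance matrices.

In this paper we prove the theorem from scratch, including the part that was cited. The simplification has three parts.
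\begin{itemize}
\item Covariance concentration is replaced by a single chain of inequalities, which bounds an exponential moment of the noise matrix (Lemma~\ref{lem:noise}).
\item Eigenvector perturbation theory is replaced by two uses of the triangle inequality (Lemma~\ref{lem:direction}). There is no centering, cross term or eigenvalue gap to handle.
\item The sign and the robust risk both come from one scalar tail bound (Lemma~\ref{lem:margin}).
\end{itemize}

\section{Related works}

\paragraph{Unlabeled data in the Gaussian mixture}
The theorem, the classifier and the plan of treating direction, sign and risk in turn are due to \citet{zhai}. Our bound on the risk of a fixed linear classifier repeats the short calculation behind Lemma 20 of \citet{schmidt}. \citet{carmon} and \citet{uesato} obtain robustness from $O(\sqrt d)$ unlabeled points by self-training. They analyze a different classifier, so their results do not imply the theorem considered here. Much finer results on principal components of this mixture are available \citep{abbe}, and we claim no new statistical rate.

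\paragraph{The textbook analysis of principal components}
The shortest standard route to the theorem that we know has two ingredients. The first is a perturbation bound \citep{davis,wedin}, or the familiar device of comparing the objective at the estimate and at the truth. Lemma~\ref{lem:direction} is an instance of that device. The second, where most of the work lies, is a tail bound for the norm of a Gaussian matrix. One usual proof of it builds a net of the sphere, bounds its size by volume, takes a union bound and passes back to the sphere \citep[Section 4.4]{vershynin}. The other combines a Gaussian comparison theorem with concentration of measure \citep{davidson}. Lemma~\ref{lem:noise} needs none of these steps.

\paragraph{Bounding norms by averaging}
Estimating a matrix norm with a random test vector is an old idea \citep{dixon}. \citet{zhivotovskiy} and \citet{adenali} avoid nets through Gaussian smoothing and the PAC-Bayesian lemma. The closest work to Lemma~\ref{lem:noise} is that of \citet{dartois}. They bound the injective norm of a random tensor by high moments of its pairing with random test vectors, and then analyze the resulting Gamma functions as the order of the moment grows. Lemma~\ref{lem:noise} is an exponential-moment form of this idea for matrices. It uses the standard identity that writes $e^{s^2/2}$ as a Gaussian average, as \citet{hsu} do for quadratic forms. It gives up sharp constants, and in return needs no moment asymptotics, relative entropy or optimization.

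\section{Main results}

\subsection{Notations and definitions}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. A vector $w\in\R^d$ defines the classifier $f_w(x)=\sign(w^\top x)$. The value assigned to $\sign(0)$ will not matter.

\begin{defn}[Gaussian mixture model, \citealp{schmidt}]
For $\theta\in\R^d$ and $\sigma>0$, a labeled point from the $(\theta,\sigma)$-model is a pair $(x,y)$ with $x=y\theta+\sigma z$, where $y$ is uniform on $\{\pm1\}$ and $z\sim\N(0,I_d)$ is independent of $y$. An unlabeled point is $x$ alone.
\end{defn}

\begin{defn}[Robust risk]
For $\epsilon\ge0$ and a fresh labeled point $(x,y)$, the $\ell_\infty^\epsilon$-robust risk of $f_w$ under the 0-1 loss is
\[
R_\epsilon(w)=\Prob\big[f_w(x')\ne y\text{ for some $x'$ with }\norm{x'-x}_\infty\le\epsilon\big].
\]
\end{defn}

The learner receives independent samples: one labeled point $(x^L,y^L)$ and $n$ unlabeled points $x_1,\dots,x_n$. From the unlabeled points it computes a unit vector $v$ maximizing $\sum_{i=1}^n(v^\top x_i)^2$, and it outputs
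\begin{equation}\label{eq:w}
\hat w=\sign(y^L\,v^\top x^L)\,v .
\end{equation}

\subsection{Robust generalization from one label}

We state the theorem with explicit constants in the hypotheses $\sigma=O(d^{1/4})$ and $n=\Omega(d)$. Both constants are arbitrary.

\begin{thm}[Theorem 4 of \citealp{zhai}]\label{thm:main}
For all $a,c>0$ there is a $D$ with the following property. Suppose that $d\ge D$, $\norm\theta=\sqrt d$, $\sigma\le c\,d^{1/4}$ and $n\ge ad$. Then, with probability at least $1-2\exp(-\sqrt d/(4c^2))$, the vector $\hat w$ in \eqref{eq:w} satisfies $R_\epsilon(\hat w)\le1\%$ for every $0\le\epsilon\le\frac12$.
\end{thm}

The original statement says ``with high probability'', and its proof also gives a failure probability of $\exp(-\Omega(\sqrt d))$.

\paragraph{Proof sketch}
Stack the unlabeled points as the rows of a matrix. This gives
\begin{equation}\label{eq:X}
X=Y\theta^\top+\sigma G,
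\end{equation}
where $Y\in\{\pm1\}^n$ lists the hidden labels and $G\in\R^{n\times d}$ has independent $\N(0,1)$ entries. The vector $v$ maximizes $\norm{Xv}$ over the unit sphere. The signal $Y\theta^\top$ has norm $\sqrt{nd}$, and the first lemma shows that the noise $\sigma G$ has the much smaller norm $O(\sigma\sqrt{n+d})$. The second lemma deduces that $v$ is nearly parallel to $\theta$. The third shows that an independent point has a large margin along such a direction. We apply it to the labeled point to get the sign, and to the test point to get the risk. Complete proofs are in Appendix~\ref{app:proof}.

\begin{lem}\label{lem:noise}
If $G\in\R^{n\times d}$ has independent $\N(0,1)$ entries, then $\E\,e^{\norm G^2/8}\le2^{(n+d)/2}$.
\end{lem}

\begin{lem}\label{lem:direction}
Let $X$ be as in \eqref{eq:X} with $\norm\theta=\sqrt d$. Every unit vector $v$ maximizing $\norm{Xv}$ satisfies $|v^\top\theta|\ge\sqrt d-2\sigma\norm G/\sqrt n$.
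\end{lem}

\begin{lem}\label{lem:margin}
Let $u$ be a fixed unit vector with $u^\top\theta\ge\rho\sqrt d$, and let $0\le\epsilon\le\rho$. For a labeled point $(x,y)$,
\[
R_\epsilon(u)\le\Prob\big[y\,u^\top x\le\epsilon\sqrt d\,\big]\le\exp\Big(-\frac{(\rho-\epsilon)^2d}{2\sigma^2}\Big).
\]
\end{lem}

\paragraph{Remark}
The proof uses $n\ge ad$ and $d\ge D$ only to ensure $\min\{n,d\}\ge\max\{1024\sigma^2,256\}$. Theorem~\ref{thm:main} therefore remains true with $n\ge1024c^2\sqrt d$ in place of $n\ge ad$. This is the same order as is known for self-training.

\section{Conclusion}

The theorem of \citet{zhai} follows from the triangle inequality and one exchange of expectations. The argument is short because, when $\sigma=O(d^{1/4})$, the whole noise matrix is small compared with the signal. Covariance concentration gives something more, namely that $v$ tends to $\pm\theta/\sqrt d$ as $n\to\infty$ with $d$ and $\sigma$ fixed. Our bounds do not show this, and the theorem does not need it.

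\appendix

\section{Background on Gaussian variables}

For $Z\sim\N(0,1)$ and $t\ge0$,
\begin{equation}\label{eq:gauss}
\E\,e^{tZ}=e^{t^2/2},\qquad \E\,e^{Z^2/4}=\sqrt2,\qquad \Prob[Z\le-t]\le e^{-t^2/2}.
\end{equation}
The first two are direct integrals. The third is Markov's inequality applied to $e^{-tZ}$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $h\sim\N(0,I_d)$ and $g\sim\N(0,I_n)$ be independent of each other and of $G$. For fixed $G$, choose a unit vector $b$ with $\norm{G^\top b}=\norm G$. Then $\norm{Gh}\ge b^\top Gh$, and $b^\top Gh\sim\N(0,\norm G^2)$, so \eqref{eq:gauss} gives $\E_h\,e^{\norm{Gh}/2}\ge e^{\norm G^2/8}$. For fixed $h$, the vector $Gh$ has the same law as $\norm h\,g$. Since the integrands are positive, we may take the expectations in either order, and
\[
\E\,e^{\norm G^2/8}\;\le\;\E\,e^{\norm{Gh}/2}\;=\;\E\,e^{\norm g\norm h/2}\;\le\;\E\,e^{(\norm g^2+\norm h^2)/4}\;=\;2^{(n+d)/2}.\qedhere
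\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Compare $v$ with the unit vector $\theta/\sqrt d$. Since $\norm Y=\sqrt n$, the triangle inequality gives
\[
\sqrt n\,|v^\top\theta|+\sigma\norm G\;\ge\;\norm{Xv}\;\ge\;\norm{X\theta/\sqrt d}\;\ge\;\sqrt{nd}-\sigma\norm G.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
An allowed perturbation changes $y\,u^\top x$ by at most $\epsilon\norm u_1\le\epsilon\sqrt d$, so it can cause an error only if $y\,u^\top x\le\epsilon\sqrt d$. This is the first inequality. The second follows from \eqref{eq:gauss}, because $y\,u^\top x\sim\N(u^\top\theta,\sigma^2)$.
\end{proof}

The lemmas combine into a bound for all $n$, $d$ and $\sigma$, from which Theorem~\ref{thm:main} follows by substitution.

\begin{thm}\label{thm:general}
Let $\norm\theta=\sqrt d$ and $0<\rho<1$, and put
\[
p_1=2^{(n+d)/2}\exp\Big(-\frac{(1-\rho)^2nd}{32\sigma^2}\Big),\qquad p_2=\exp\Big(-\frac{\rho^2d}{2\sigma^2}\Big).
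\]
With probability at least $1-p_1-p_2$, we have $R_\epsilon(\hat w)\le\exp\big(-(\rho-\epsilon)^2d/(2\sigma^2)\big)$ for every $0\le\epsilon\le\rho$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:noise} and Markov's inequality, $\norm G\le(1-\rho)\sqrt{nd}/(2\sigma)$ except with probability at most $p_1$. Condition on any $(Y,G)$ for which this holds. By Lemma~\ref{lem:direction}, one of the vectors $\pm v$, call it $u$, satisfies $u^\top\theta\ge\rho\sqrt d$. The labeled point is independent of $(Y,G)$, so Lemma~\ref{lem:margin} with $\epsilon=0$ gives $y^Lu^\top x^L>0$ except with probability at most $p_2$. In that case $\hat w=u$ by \eqref{eq:w}, and Lemma~\ref{lem:margin} bounds its robust risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $n\ge ad$ and $\sigma^2\le c^2\sqrt d$, there is a $D=D(a,c)$ such that $d\ge D$ implies
\[
\min\{n,d\}\ge\max\{1024\sigma^2,\,256\}.
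\]
Then $(n+d)/2\le\max\{n,d\}\le nd/(1024\sigma^2)$. Taking $\rho=3/4$ in Theorem~\ref{thm:general}, we get
\[
p_1\le\exp\Big(\frac{nd}{1024\sigma^2}-\frac{nd}{512\sigma^2}\Big)\le e^{-d/(4\sigma^2)},\qquad p_2=e^{-9d/(32\sigma^2)}\le e^{-d/(4\sigma^2)}.
\]
Hence, with probability at least $1-2\exp(-\sqrt d/(4c^2))$, every $0\le\epsilon\le\frac12$ satisfies
\[
R_\epsilon(\hat w)\le e^{-d/(32\sigma^2)}\le e^{-32}<1\%.\qedhere
\]
\end{proof}

\end{document}
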